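\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\btw}[2]{\langle #1,#2\rangle}
\newcommand{\property}[1]{\medskip\noindent\textbf{#1:}}

\begin{document}

\title{A short proof of a characterization of the multidimensional uniform rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several divisible commodities are to be fully divided among finitely many agents with continuous, strictly convex, multidimensional single-peaked preferences. According to Bonifacio (2025), the multidimensional uniform rule is the only rule that satisfies \emph{equal treatment} and \emph{multidimensional replacement monotonicity} and is Pareto-undominated within the class of \emph{strategy-proof} and \emph{own-peak-only} rules. We give: (i) a short proof of this theorem, by showing directly that the uniform rule dominates every rule in that class with those two properties; and (ii) a proof of his companion theorem, that every \emph{strategy-proof}, \emph{unanimous} and \emph{multidimensional replacement monotonic} rule belongs to the class and is dominated by no other member. Both proofs are self-contained.

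\medskip\noindent
\emph{Journal of Economic Literature} Classification Numbers: D63, D71, D78
\end{abstract}

\section{Introduction}

Suppose that a group of agents must share a bundle of divisible commodities, that nothing can be thrown away, and that each agent has an ideal amount of each commodity. With a single commodity, the ``uniform rule'' of Sprumont (1991) is singled out by strategy-proofness, efficiency and equal treatment (Ching, 1994). With several, strategy-proofness and efficiency already force dictatorship in two-agent economies (Amor\'os, 2002), so efficiency has to be weakened.

One weakening is ``unanimity'': agents receive their ideal bundles whenever this is feasible. Morimoto, Serizawa, and Ching (2013) characterize the commodity-wise uniform rule by strategy-proofness, unanimity, equal treatment and non-bossiness. Another, studied by Anno and Sasaki (2013), asks only that no strategy-proof rule improve on the given one, and it yields a characterization for two agents. Bonifacio (2025) treats any number of agents. He compares rules that are strategy-proof and ``own-peak-only'', and imposes on each commodity the ``replacement monotonicity'' of Barber\`a, Jackson, and Neme (1997). His main result (Theorem 3 there, Theorem \ref{char} here) says that the uniform rule is the only undominated rule in this class that satisfies equal treatment and this monotonicity.

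His argument, the only one we know, derives unanimity from undominatedness and then obtains uniqueness from the characterization of Morimoto et al.\ (2013). That the uniform rule is undominated is deduced from a general sufficient condition (Theorem 1 there and here). The proof of that condition rests on a further lemma of Morimoto et al., on Anno and Sasaki's description of option sets, and on a three-step invariance lemma.

Our proof of the characterization needs none of these results. Suppose that the uniform rule fails to dominate a rule of the class that has the two properties. Then, for some commodity, one agent receives less than her peak and less than a second agent, or the mirror image of this holds. Let both agents report one suitably chosen preference whose peak is the second agent's bundle. Their amounts of that commodity do not move, which violates equal treatment. So the uniform rule dominates every candidate, and an undominated candidate must coincide with it. We also prove the sufficient condition from first principles, although the characterization no longer depends on it.

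Several ingredients have precedents. For one commodity, Sakai and Wakayama (2008) show that the uniform rule dominates every envy-free and peak-only rule, and the first half of the proof of Lemma \ref{dom} is a form of their comparison. Making two agents report the same preference in order to turn envy into unequal treatment is an idea of Moulin (1993) and Fleurbaey and Maniquet (1997). Lemma \ref{rich} is a variant of Lemma 1 in Amor\'os (2002), and Lemma \ref{between} is a form of the ``uncompromisingness'' of Border and Jordan (1983). Our contribution to the characterization is to run these arguments on one commodity at a time, which removes the need for unanimity. Other debts are noted where they arise.

Section \ref{model} contains the model and two preliminary lemmas. Section \ref{undom} presents the sufficient condition and Section \ref{unif} the characterization. Section \ref{final} closes with some comments. The two theorems are proved in Appendix \ref{app}; the proof of the characterization, in \ref{proofchar}, can be read without \ref{proofsuff}.

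\section{Model, properties and preliminary results}\label{model}

There are a finite set of goods $L$, a set of agents $N=\{1,\dots,n\}$, and a fixed endowment $\Omega\in\mathbb{R}^L_+$. Bundles lie in $X\equiv\prod_{\ell\in L}[0,\Omega^\ell]$. An \emph{allocation} is a list $x\in X^n$ with $\sum_i x_i=\Omega$.

For numbers $a$ and $b$, let $\btw{a}{b}$ be the closed interval with endpoints $a$ and $b$, in either order. Thus $c\notin\btw{a}{b}$ means that $c$ is strictly below both or strictly above both. For bundles $v$ and $w$, let $\btw{v}{w}\equiv\prod_{\ell}\btw{v^\ell}{w^\ell}$ be the set of bundles \emph{between} them.

\begin{definition}
A preference $R_i$ on $X$, with strict part $P_i$ and indifference $I_i$, is \textbf{multidimensional single-peaked} if it has a peak $p(R_i)\in X$ such that $v\mathrel{P_i}w$ whenever $v\in\btw{p(R_i)}{w}$ and $v\neq w$.
\end{definition}

Let $\mathcal{R}$ be the set of complete, transitive, continuous and strictly convex preferences of this kind. A \emph{rule} $\varphi$ assigns an allocation to each profile $R\in\mathcal{R}^n$. For a profile named $R$ we write $p_i$ for $p(R_i)$. Given an allocation $x$, the symbol $R_i^x$ stands for any preference with peak $x_i$.

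The following properties are required for all $R\in\mathcal{R}^n$, $i,j\in N$, $R_i'\in\mathcal{R}$ and $\ell\in L$.

\property{Strategy-proofness} $\varphi_i(R)\mathrel{R_i}\varphi_i(R_i',R_{-i})$.

\property{Own-peak-onliness} If $p(R_i')=p_i$, then $\varphi_i(R_i',R_{-i})=\varphi_i(R)$.

\property{Equal treatment} If $R_i=R_j$, then $\varphi_i(R)\mathrel{I_i}\varphi_j(R)$.

\property{Unanimity} If $\sum_k p_k=\Omega$, then $\varphi_i(R)=p_i$.

\property{Same-sidedness} If $\sum_k p_k^\ell\geq\Omega^\ell$, then $\varphi_i^\ell(R)\leq p_i^\ell$; and likewise with both inequalities reversed.

\property{Multidimensional replacement monotonicity} If $\varphi_i^\ell(R_i',R_{-i})\geq\varphi_i^\ell(R)$ and $j\neq i$, then $\varphi_j^\ell(R_i',R_{-i})\leq\varphi_j^\ell(R)$; and likewise with both inequalities reversed.

\medskip
We shorten the last name to \emph{replacement monotonicity}, and write $\Phi^\star$ for the class of \emph{strategy-proof} and \emph{own-peak-only} rules. Many arguments below have two cases, each obtained from the other by reversing the inequalities between amounts of a good. We then write out one case and say ``by symmetry''.

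\begin{remark}
Let $\varphi$ be \emph{replacement monotonic}, $x=\varphi(R)$ and $y=\varphi(R_i',R_{-i})$. The numbers $x_j^\ell-y_j^\ell$, $j\neq i$, have the same weak sign and add up to $y_i^\ell-x_i^\ell$. Hence
\begin{equation}\label{lip}
|y_j^\ell-x_j^\ell|\leq|y_i^\ell-x_i^\ell|\quad\text{for each } j\in N \text{ and each } \ell\in L.
\end{equation}
If $\varphi$ is also \emph{strategy-proof}, we get the standard fact that
\begin{equation}\label{settle}
\varphi(R)=x\quad\text{implies}\quad\varphi(R_i^x,R_{-i})=x.
\end{equation}
Indeed, agent $i$ can obtain her new peak $x_i$ by reporting $R_i$, so she receives it, and \eqref{lip} applies.
\end{remark}

All the preferences we construct come from one family. For $q\in X$ and positive weights $\alpha^h,\beta^h$, the disutility
\begin{equation}\label{quad}
D(w)=\sum_{h\in L}\Big(\alpha^h\max\{w^h-q^h,0\}^2+\beta^h\max\{q^h-w^h,0\}^2\Big)
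\end{equation}
defines a preference in $\mathcal{R}$ with peak $q$.

\begin{lemma}\label{rich}
Let $q,v,w\in X$.
\begin{enumerate}
\item[(i)] If $v^\ell\notin\btw{q^\ell}{w^\ell}$, some preference in $\mathcal{R}$ with peak $q$ ranks every bundle containing $w^\ell$ of good $\ell$ strictly above every bundle containing $v^\ell$ of it.
\item[(ii)] If $v\mathrel{R_0}w$ for each $R_0\in\mathcal{R}$ with peak $q$, then $v\in\btw{q}{w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), either $w^\ell$ is strictly closer to $q^\ell$ than $v^\ell$ is, or the two lie strictly on opposite sides of $q^\ell$. In both cases we can choose $\alpha^\ell,\beta^\ell$ so that the $\ell$-th term of \eqref{quad} is smaller at $w^\ell$ than at $v^\ell$. As $X$ is bounded, it remains to take the other weights small enough. Part (ii) follows by contraposition.
\end{proof}

\begin{lemma}\label{between}
A rule $\varphi$ belongs to $\Phi^\star$ if and only if
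\begin{equation}\label{B}
\varphi_i(R)\in\btw{p_i}{\varphi_i(R_i',R_{-i})}\quad\text{for each } R,\ i \text{ and } R_i'.
\end{equation}
\end{lemma}

\begin{proof}
If $\varphi\in\Phi^\star$, then $\varphi_i(R)=\varphi_i(R_0,R_{-i})\mathrel{R_0}\varphi_i(R_i',R_{-i})$ for each $R_0$ with peak $p_i$, and Lemma \ref{rich} (ii) gives \eqref{B}. Conversely, \eqref{B} and single-peakedness give \emph{strategy-proofness}. If $p(R_i')=p_i$, then by \eqref{B} each of $\varphi_i(R)$ and $\varphi_i(R_i',R_{-i})$ is between $p_i$ and the other, so they are equal.
\end{proof}

\section{Pareto-undominated strategy-proof rules}\label{undom}

\begin{definition}
Rule $\psi$ \textbf{dominates} rule $\varphi$, written $\psi\succcurlyeq\varphi$, if $\psi_i(R)\mathrel{R_i}\varphi_i(R)$ for all $R$ and $i$. A rule $\varphi\in\Phi^\star$ is \textbf{Pareto-undominated strategy-proof} if it dominates each $\psi\in\Phi^\star$ that dominates it. It is \textbf{strongly} so if it equals each such $\psi$.
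\end{definition}

The next lemma is the core of the last part of Bonifacio's proof of his Theorem 1, freed from option sets. Anno and Sasaki (2013, Theorem 3) have a related result for two agents.

\begin{lemma}\label{max}
Every \emph{same-sided} rule $\varphi\in\Phi^\star$ is \emph{strongly Pareto-undominated strategy-proof}.
\end{lemma}

\begin{proof}
Let $\psi\in\Phi^\star$ dominate $\varphi$, and fix $R$. As both rules are \emph{own-peak-only}, $\psi_i(R)\mathrel{R_0}\varphi_i(R)$ for each $R_0$ with peak $p_i$. By Lemma \ref{rich} (ii), $\psi_i(R)\in\btw{p_i}{\varphi_i(R)}$ for each $i$. Fix $\ell$ and assume, by symmetry, that $\sum_kp_k^\ell\geq\Omega^\ell$. Then $\varphi_i^\ell(R)\leq p_i^\ell$, and so $\varphi_i^\ell(R)\leq\psi_i^\ell(R)$, for each $i$. Both sides add up to $\Omega^\ell$, so all these inequalities are equalities.
\end{proof}

In the following sufficient condition, \emph{own-peak-onliness} is part of the conclusion.

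\begin{theorem}[Bonifacio, 2025, Theorem 1]\label{suff}
If a rule on $\mathcal{R}^n$ satisfies \emph{strategy-proofness}, \emph{unanimity} and \emph{multidimensional replacement monotonicity}, then it belongs to $\Phi^\star$ and is \emph{strongly Pareto-undominated strategy-proof}.
\end{theorem}

\begin{proof}
See Appendix \ref{proofsuff}.
\end{proof}

\begin{remark}
Suppose that $\varphi$ applies to each good a one-commodity rule that is \emph{strategy-proof}, \emph{same-sided} and depends only on the peaks. Lemma \ref{between}, used good by good, gives \eqref{B}, so Lemma \ref{max} applies. This covers the multidimensional sequential rules (Bonifacio, 2025, Theorem 2) without recourse to Theorem \ref{suff}.
\end{remark}

\section{The multidimensional uniform rule}\label{unif}

The uniform rule rations each good by a common ceiling or a common floor.

\property{Multidimensional uniform rule, $\boldsymbol{u}$} For each $R$, $i$ and $\ell$,
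\[
u_i^\ell(R)\equiv
\begin{cases}
\min\{p_i^\ell,\lambda^\ell\} & \text{if } \sum_kp_k^\ell\geq\Omega^\ell,\\
\max\{p_i^\ell,\lambda^\ell\} & \text{if } \sum_kp_k^\ell\leq\Omega^\ell,
\end{cases}
\]
where $\lambda^\ell\in[0,\Omega^\ell]$ is chosen so that these amounts add up to $\Omega^\ell$.

\begin{theorem}[Bonifacio, 2025, Theorem 3]\label{char}
A rule on $\mathcal{R}^n$ is \emph{Pareto-undominated strategy-proof} and satisfies \emph{equal treatment} and \emph{multidimensional replacement monotonicity} if and only if it is $u$.
\end{theorem}

\begin{proof}
See Appendix \ref{proofchar}.
\end{proof}

\begin{remark}
The uniqueness argument uses \emph{replacement monotonicity} only through the following consequence: if a change in an agent's report leaves her amount of a good unchanged, then it leaves everyone's amount of that good unchanged. Theorem \ref{char} therefore also holds with this commodity-wise non-bossiness in its place.
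\end{remark}

\section{Final Comments}\label{final}

There is a reason besides brevity to avoid the route through \emph{unanimity}. The proof of Lemma 12 in Bonifacio (2025) alters a rule at one feasible profile of peaks so that everyone receives her peak there. It then argues that the altered rule is \emph{strategy-proof}, using only that the original rule is \emph{strategy-proof} and depends only on the peaks. This inference fails. Take one good, $\Omega=4$ and two agents, and alter equal division so that it selects $(3,1)$ at the peaks $(3,1)$. At the peaks $(4,1)$, agent 1 gets $2$ by telling the truth and $3$ by reporting the peak $3$. Since equal division is dominated, the example concerns the argument and does not refute that lemma, which we neither use nor prove.

Bonifacio asks whether \emph{replacement monotonicity} can be weakened in Theorem \ref{char} to ordinary non-bossiness, which applies only when an agent's whole bundle is unchanged. Our proof does not settle this. In the last step of Lemma \ref{dom}, agent $i$ keeps her amount of one good, but the rest of her bundle may move.

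\section*{References}

\begin{description}
\item[] \textsc{Amor\'os, P.} (2002): ``Single-peaked preferences with several commodities,'' \emph{Social Choice and Welfare}, 19, 57--67.
\item[] \textsc{Anno, H. and H. Sasaki} (2013): ``Second-best efficiency of allocation rules: strategy-proofness and single-peaked preferences with multiple commodities,'' \emph{Economic Theory}, 54, 693--716.
\item[] \textsc{Barber\`a, S., M. O. Jackson, and A. Neme} (1997): ``Strategy-proof allotment rules,'' \emph{Games and Economic Behavior}, 18, 1--21.
\item[] \textsc{Bonifacio, A. G.} (2025): ``Pareto-undominated strategy-proof rules in economies with multidimensional single-peaked preferences,'' arXiv:2502.17682, version of February 2025.
\item[] \textsc{Border, K. C. and J. S. Jordan} (1983): ``Straightforward elections, unanimity and phantom voters,'' \emph{Review of Economic Studies}, 50, 153--170.
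\item[] \textsc{Ching, S.} (1994): ``An alternative characterization of the uniform rule,'' \emph{Social Choice and Welfare}, 11, 131--136.
\item[] \textsc{Fleurbaey, M. and F. Maniquet} (1997): ``Implementability and horizontal equity imply no-envy,'' \emph{Econometrica}, 65, 1215--1219.
\item[] \textsc{Morimoto, S., S. Serizawa, and S. Ching} (2013): ``A characterization of the uniform rule with several commodities and agents,'' \emph{Social Choice and Welfare}, 40, 871--911.
\item[] \textsc{Moulin, H.} (1993): ``On the fair and coalitions-strategyproof allocation of private goods,'' in \emph{Frontiers of Game Theory}, ed.\ by K. Binmore, A. Kirman, and P. Tani, MIT Press.
\item[] \textsc{Sakai, T. and T. Wakayama} (2008): ``Uniform, equal division, and other envy-free rules between the two,'' GCOE Discussion Paper 16, Osaka University.
\item[] \textsc{Sprumont, Y.} (1991): ``The division problem with single-peaked preferences: a characterization of the uniform allocation rule,'' \emph{Econometrica}, 59, 509--519.
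\end{description}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{suff}}\label{proofsuff}

Let $\varphi$ have the three properties. By Lemma \ref{max}, it is enough to show that $\varphi$ is \emph{same-sided} and \emph{own-peak-only}. The statement of Step 1 is a case of Lemma 1 in Morimoto et al.\ (2013), and \eqref{lip} allows a short proof of it. Step 2, the double use of \emph{replacement monotonicity} in Step 3, and the final profile of Step 3 are adapted from Lemmas 9 and 10 in Bonifacio (2025). A minimal counterexample replaces his invariance lemma.

\medskip\noindent
\textbf{Step 1: $\varphi$ is same-sided.} Otherwise, by feasibility, there are $R$, $\ell$, $i$ and $j$ such that $x=\varphi(R)$ has $x_i^\ell<p_i^\ell$ and $x_j^\ell>p_j^\ell$. By \eqref{settle}, we may assume that $p_k=x_k$ for each $k\neq i,j$. Choose $\varepsilon>0$ with $x_i^\ell+2\varepsilon\leq p_i^\ell$ and $x_j^\ell-\varepsilon\geq p_j^\ell$, and let $e$ be the $\ell$-th unit vector. For $m=1,2,\dots$, let $R_i^m$ be the preference with peak $x_i+\varepsilon e$ and disutility
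\[
D_m(w)=(w^\ell-x_i^\ell-\varepsilon)^2+m\sum_{h\neq\ell}(w^h-x_i^h)^2.
\]
Let $y(m)\equiv\varphi(R_i^m,R_{-i})$, and let $y$ be a limit point of this bounded sequence.

\emph{Strategy-proofness} gives $D_m(y_i(m))\leq D_m(x_i)=\varepsilon^2$. Hence $y_i^h=x_i^h$ for $h\neq\ell$ and $x_i^\ell\leq y_i^\ell\leq x_i^\ell+2\varepsilon$, so $y_i\in\btw{p_i}{x_i}$. It also gives $x_i\mathrel{R_i}y_i(m)$, and so $x_i\mathrel{R_i}y_i$ by continuity. Therefore $y_i=x_i$. Passing to the limit in \eqref{lip} yields $y_j=x_j$.

By \emph{unanimity}, at $(R_i^m,R_{-i})$ agent $j$ can obtain $x_j-\varepsilon e$ by announcing it as her peak. Thus $y_j(m)\mathrel{R_j}(x_j-\varepsilon e)$, and in the limit $x_j\mathrel{R_j}(x_j-\varepsilon e)$. This contradicts single-peakedness.

\medskip\noindent
\textbf{Step 2: Let $x=\varphi(R)$, and suppose that $p_k=x_k$ for each $k\neq i$. Then}
\begin{enumerate}
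\item[(a)] $\varphi_i(R_0,R_{-i})=x_i$ for each $R_0$ with peak $p_i$, and
\item[(b)] $x_i\in\btw{p_i}{\varphi_i(R_i',R_{-i})}$ for each $R_i'$.
\end{enumerate}
Let $w=\varphi(R_0,R_{-i})$. Fix $\ell$ and assume, by symmetry, that $p_i^\ell\geq x_i^\ell$, so that $\sum_kp_k^\ell\geq\Omega^\ell$. By Step 1, $w_i^\ell\leq p_i^\ell$ and $w_k^\ell\leq x_k^\ell$ for each $k\neq i$. By feasibility, $w_i^\ell\geq x_i^\ell$. Hence $w_i\in\btw{p_i}{x_i}$, and \emph{strategy-proofness} at $R$ forces $w_i=x_i$. This is (a). Part (b) follows from (a), \emph{strategy-proofness} and Lemma \ref{rich} (ii).

\medskip\noindent
\textbf{Step 3: $\varphi$ is own-peak-only.} Otherwise there are $R$, $i$, and $R_i'$ with peak $p_i$, such that $x=\varphi(R)$ and $y=\varphi(R_i',R_{-i})$ have $x_i\neq y_i$. Choose them so that $U\equiv\{k\neq i: p_k\neq x_k\}$ has as few members as possible. By Step 2 (a), $U$ is not empty.

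Take any $j\in U$. By \eqref{settle}, $\varphi(R_j^x,R_{-j})=x$, and the set corresponding to this profile is $U\setminus\{j\}$. By minimality and \eqref{lip}, $\varphi(R_i',R_j^x,R_{-i,j})=x$. So a change in $j$'s report alone turns $x$ into $y$, as does a change in $i$'s report alone. By \emph{replacement monotonicity}, in each good the amount of an agent $k\neq i,j$ moves weakly opposite to $i$'s and weakly opposite to $j$'s, while $i$'s and $j$'s move weakly opposite to each other. Hence $y_k=x_k$, and by feasibility $j$ is the only agent besides $i$ whose bundle changes. As $j\in U$ was arbitrary, $U=\{j\}$. Thus
\[
p_k=x_k=y_k\quad\text{for each } k\neq i,j.
\]

\emph{Strategy-proofness} at $(R_i',R_{-i})$ rules out $x_i\in\btw{p_i}{y_i}$. By symmetry, we may then assume that $x_i^\ell<p_i^\ell$ and $x_i^\ell<y_i^\ell$ for some $\ell$. By feasibility and Step 1, $y_j^\ell<x_j^\ell\leq p_j^\ell$. Let $z\equiv\varphi(R_i^y,R_j^x,R_{-i,j})$. We reach this profile in two ways.
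\begin{itemize}
\item At $(R_j^x,R_{-j})$ the allocation is $x$, and every agent other than $i$ receives her peak. Step 2 (b) gives $z_i^\ell\leq x_i^\ell$, so $z_j^\ell\geq x_j^\ell$ by \emph{replacement monotonicity}.
\item At $(R_i^y,R_{-i})$ the allocation is $y$, by \eqref{settle}, and every agent other than $j$ receives her peak. Step 2 (b), applied to $j$, gives $z_j^\ell\leq y_j^\ell<x_j^\ell$.
\end{itemize}
These conclusions contradict each other. \qed

\subsection{Proof of Theorem \ref{char}}\label{proofchar}

The properties of $u$ in the first lemma are known; we include a proof to keep the argument self-contained.

\begin{lemma}\label{uprop}
The rule $u$ belongs to $\Phi^\star$ and satisfies \emph{same-sidedness}, \emph{equal treatment} and \emph{replacement monotonicity}.
\end{lemma}

\begin{proof}
\emph{Same-sidedness} and \emph{equal treatment} are immediate. Fix a good and omit its superscript. Each agent receives the point of a common interval $[t,t+\Omega]$ that is nearest to her peak: take $t=\lambda-\Omega$ in the first case of the definition and $t=\lambda$ in the second. This nearest point is nondecreasing in $t$.

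Let $x=u(R)$ and $y=u(R_i',R_{-i})$, with parameters $t$ and $t'$. The amounts of all agents other than $i$ move weakly in the direction of $t'-t$, and by feasibility $i$'s amount moves weakly in the opposite direction. This gives \emph{replacement monotonicity}. If \eqref{B} fails in this good, then by symmetry we may assume that $x_i<p_i$ and $x_i<y_i$. So $t+\Omega=x_i<y_i\leq t'+\Omega$. But $t<t'$ implies $y_i\leq x_i$, a contradiction. By Lemma \ref{between}, $u\in\Phi^\star$.
\end{proof}

\begin{lemma}\label{dom}
If $\varphi\in\Phi^\star$ satisfies \emph{equal treatment} and \emph{replacement monotonicity}, then $u\succcurlyeq\varphi$.
\end{lemma}

\begin{proof}
Fix $R$ and let $x=\varphi(R)$. By single-peakedness, it is enough to show that $u_j^\ell(R)\in\btw{p_j^\ell}{x_j^\ell}$ for all $j$ and $\ell$. Suppose that this fails for some $j$ and $\ell$ and, by symmetry, that $\sum_kp_k^\ell\geq\Omega^\ell$. Then $u_j^\ell(R)$ is strictly below both $p_j^\ell$ and $x_j^\ell$, so $u_j^\ell(R)=\lambda^\ell<x_j^\ell$. By feasibility, some other agent $i$ has $x_i^\ell<u_i^\ell(R)=\min\{p_i^\ell,\lambda^\ell\}$. Hence
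\[
x_i^\ell<p_i^\ell\qquad\text{and}\qquad x_i^\ell<x_j^\ell.
\]
By Lemma \ref{rich} (i) with $q=w=x_j$ and $v=x_i$, there is a preference $R_0$ with peak $x_j$ that ranks every bundle containing $x_j^\ell$ of good $\ell$ strictly above every bundle containing $x_i^\ell$ of it.

Let agent $j$ switch to $R_0$. By \eqref{settle}, the allocation is still $x$. Let agent $i$ now switch to $R_0$ as well, and call the new allocation $z$. Condition \eqref{B}, applied to $i$'s switch and to its reversal, gives
\[
x_i^\ell\in\btw{p_i^\ell}{z_i^\ell}\qquad\text{and}\qquad z_i^\ell\in\btw{x_j^\ell}{x_i^\ell}.
\]
The first inclusion implies $z_i^\ell\leq x_i^\ell$ and the second $z_i^\ell\geq x_i^\ell$. So $z_i^\ell=x_i^\ell$ and, by \eqref{lip}, $z_j^\ell=x_j^\ell$. Thus $z_j\mathrel{P_0}z_i$ although both agents have preference $R_0$, which contradicts \emph{equal treatment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
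By Lemmas \ref{max} and \ref{uprop}, $u$ has the three properties and is even \emph{strongly Pareto-undominated strategy-proof}. Let $\varphi$ have the three properties. By Lemma \ref{dom}, $u\succcurlyeq\varphi$. Since $u\in\Phi^\star$ and $\varphi$ is undominated, $\varphi\succcurlyeq u$. Since $u$ is strongly undominated, $\varphi=u$.
\end{proof}

\end{document}
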